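# The Exact Price of Sampling from the Maximum Distribution in Smooth Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit algorithm may pull an arm because it could be optimal, or because it is informative about the arms that could be. We determine what the second option is asymptotically worth. We consider a fixed, centered, stationary Gaussian Process on $[0,1]^d$ with positive spectral density and slightly more than two derivatives, observed with Gaussian noise of variance $\lambda>0$. This covers the squared exponential kernel and the Matérn kernels with $\nu>2$. Let $J$ be the dimension of the face of the cube containing the maximizer. We prove that the smallest Bayesian regret over a known horizon $T$ is $(\mathbb E J+o(1))\sqrt{\lambda T}$. We also prove that Thompson Sampling, which draws each arm from the posterior law of the maximizer, has regret $(\mathbb E\kappa_J+o(1))\sqrt{\lambda T}$. The constants $\kappa_j$ are universal, are defined by an explicit diffusion, and satisfy $\sqrt{3/2}\,j\le\kappa_j\le\sqrt2\,j$. Thus, in every dimension, the ratio between the two regrets converges to a number in $[\sqrt{3/2},\sqrt2]$.

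## KEYWORDS

Gaussian Process; Bayesian Regret; Thompson Sampling; Diffusion Limit

## 1 INTRODUCTION

When a price or an advertising budget is tuned online, every trial costs revenue. Gaussian Process (GP) bandits model such problems by placing a GP prior on the reward function and measuring the cumulative loss, or *regret*, with respect to its maximum.

Nuara et al. [11] proposed to drive exploration by the *maximum distribution*, the posterior law of the best arm. They argued that an arm deserves a pull when it reduces the uncertainty on the likely maximizers, even if it is not one of them, and that this matters most early in learning. Their evidence for the advantage is experimental. Regret rates cannot settle the question for the usual smooth kernels, on which several algorithms are within logarithmic factors of $\sqrt T$. One needs the leading constants.

We compute them for stationary priors on $[0,1]^d$ satisfying Assumption 1 below, with the kernel and the noise variance $\lambda>0$ fixed and $T\to\infty$. Let $J$ be the number of coordinates of the maximizer that lie in $(0,1)$. Our contributions are:

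- a lower bound of $(\mathbb EJ-o(1))\sqrt{\lambda T}$ on the Bayesian regret of every policy (Theorem 1);
- the exact asymptotic regret of Thompson Sampling (TS), which samples from the maximum distribution: it is between $\sqrt{3/2}$ and $\sqrt2$ times this bound (Theorem 2);
- an algorithm that knows $T$ and attains the bound, by paying half of its regret early, on arms that the maximum distribution has already ruled out (Theorem 3).

The kernel enters these constants only through the law of $J$.

## 2 RELATED WORKS

One line of research bounds the regret by $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. This was done for GP-UCB in [15] and for TS in [12]. Nuara et al. [11] state such a bound for a family containing their DAGP-UCB algorithm. We do not use it: its proof bounds $\sum_t\max_x\sigma_{t-1}^2(x)$ by a multiple of $\gamma_T$, which fails in general, and the family includes the greedy rule. Other policies that pull arms for their information are studied in [13, 17].

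A second line exploits the quadratic shape of a sample path near its maximum [3]. In one dimension, Scarlett [14] obtains bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. High-probability bounds $\tilde O(\sqrt T)$ hold in any dimension for GP-UCB [7] and TS [18]. The best bounds in expectation that we know are due to Zheng [19]. They are $O(\sqrt T\log\log T)$ for the squared exponential kernel and $O(\sqrt{T\log T}\log\log T)$ for Matérn kernels with $\nu>2$, against a lower bound $\Omega(\sqrt T)$. We close this gap and identify the constant. Our Lemma 3 combines cell counting, as in [19], with a treatment of large gaps related to [18].

Finally, sharp Bayesian constants for finitely many arms go back to Lai [10]. The balance between regret and design information in Theorem 1 is familiar from parametric pricing [8], and our algorithm ends with a response-surface step in the spirit of Box and Wilson [2]. Diffusion limits for TS are known for finitely many arms with vanishing gaps [5, 9]. Ours concerns a fixed nonparametric prior and runs in logarithmic time.

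## 3 PROBLEM STATEMENT

Let $\mathcal D=[0,1]^d$ and $f\sim GP(0,k)$. In round $t$, a policy $\mathfrak U$ pulls $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\lambda)$. Let $x^*$ maximize $f$ on $\mathcal D$, and put
$$\Delta(x)=f(x^*)-f(x),\qquad R_T(\mathfrak U)=\mathbb E\sum_{t\le T}\Delta(x_t),\qquad R_T^*=\inf_{\mathfrak U}R_T(\mathfrak U).$$
A subscript $t$ on $\mathbb P$, $\mathbb E$ or $\mathrm{Cov}$ denotes the posterior after $t$ rounds, whose mean and standard deviation are $\mu_t$ and $\sigma_t$. TS draws $\tilde f$ from this posterior and pulls its maximizer.

The *face* of a point is obtained by fixing those of its coordinates that equal $0$ or $1$. The other coordinates are *free*, and $\Pi$ is the projection on them. We write $F$ for the face of $x^*$, $J=\dim F$, and $H=-\nabla_F^2f(x^*)$.

**Assumption 1** (Kernel Smoothness). *The kernel is stationary. Its spectral density is bounded away from zero on compact sets and has a finite moment of some order larger than $4$.*

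This has four standard consequences.

- For some $\alpha\in(0,1)$, the $C^{2+\alpha}(\mathcal D)$ norm $\|f\|$ has Gaussian tails.
- The pair $(\nabla f(x),\nabla^2f(x))$ is a nondegenerate Gaussian.
- $k(0)-k(h)\asymp|h|^2$ on $[-1,1]^d$.
- Functions with smooth, compactly supported Fourier transform belong to the reproducing kernel Hilbert space (RKHS) of $k$.

A *window* is an even function $\chi$ of the last kind, with nonnegative transform and $\chi(0)=1$. It satisfies $|\chi|\le1$ and $1-\chi(h)=O(|h|^2)$. By dilation it can be made arbitrarily small outside any ball around $0$.

We use the Cameron–Martin theorem and Anderson's inequality [1]. Adding to $f$ a large multiple of $k$, centered in the middle of the cube, shows that $\mathbb P(J=d)>0$.

*Conventions.* Dividing the observations by $\sqrt\lambda$, we take $\lambda=1$ in all lemmas and proofs before Section 6. The positive constants $c,C$ do not depend on time. We write $L_t$ for a factor $O(\log^Ct)$, and $O_P,o_P$ for orders in probability.

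*Posterior identities.* For $\varphi$ in the RKHS, let $\langle f,\varphi\rangle$ be the Gaussian variable with variance $\|\varphi\|_k^2$ whose covariance with $f(x)$ is $\varphi(x)$. Put $U_\varphi=\langle f,\varphi\rangle+\sum_{s\le t}\varphi(x_s)f(x_s)$. The normal equations of GP regression state that, for every history and every $\varphi$,
$$\sum_{s\le t}\varphi(x_s)(y_s-\mu_t(x_s))=\mathbb E_t\langle f,\varphi\rangle,\tag{1}$$
$$\mathrm{Cov}_t(f(x),U_\varphi)=\varphi(x),\qquad\mathrm{Var}_t\,U_\varphi=\|\varphi\|_k^2+\sum_{s\le t}\varphi(x_s)^2.\tag{2}$$
Here $\varphi$ is held fixed when posterior moments are computed.

## 4 ARBITRARY POLICIES

### 4.1 Typical Sample Paths

**Definition 1** (Regularity). *The function $f$ is $\eta$-regular if $\|f\|\le1/\eta$, the free coordinates of $x^*$ lie in $[\eta,1-\eta]$, and $\Delta(x)\ge\eta(|x-x^*|^2+\mathrm{dist}(x,F))$ on $\mathcal D$.*

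In this case $H\succeq2\eta I$, and the inward derivative at $x^*$ in each fixed coordinate is at most $-\eta$.

**Lemma 1.** *$\mathbb P(f\text{ is not }\eta\text{-regular})\le C\eta^c$.*

*Proof.* Let $\theta$ be small and $M=\log(1/\theta)$. We may assume $\|f\|\le M$. Call a critical point of $f$ on a $j$-dimensional face *degenerate* if one of the following is at most $\theta$:

- the distance of a free coordinate from $\{0,1\}$;
- the modulus of the derivative in a fixed coordinate;
- the modulus of an eigenvalue of the Hessian along the face.

Put a grid of mesh $h=\theta^{1/\alpha}$ on the face. Next to a degenerate point there is a grid point whose tangential gradient is at most $CMh$, and at which one of the three quantities is at most $CM\theta$. Given the tangential gradient, normal derivatives and Hessian eigenvalues have bounded densities. For the eigenvalues, this holds because the Hessian contains an independent Gaussian multiple of $I$. By a union bound, a degenerate point exists with probability at most $Ch^{-j}(Mh)^jM\theta=O(\sqrt\theta)$.

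Otherwise, split $x-x^*=h$ into its free and fixed parts $h_F,h_N$. Taylor's formula gives
$$\Delta(x)\ge\theta|h_N|+\tfrac12h_F^\top Hh_F-C\|f\|\big(|h_N||h|+|h|^{2+\alpha}\big).\tag{3}$$
This is the required growth, with constant $c\theta$, for $|h|\le\rho:=\theta^{3/\alpha}$.

For the remaining points, cover $\mathcal D$ by $O(\rho^{-d})$ balls of radius $c\rho$. For a center $z$, write $f=f_0+\xi\,k(\cdot-z)$, with $\xi$ Gaussian and independent of $f_0$. Consider the maximum of $f$ on this ball minus its maximum on $\{|x-z|\ge\rho/2\}$. This difference increases in $\xi$ with slope at least $c\rho^2$. Hence, with probability $1-O(\rho)$, no point at distance at least $\rho$ from $x^*$ has gap below $\rho^{d+3}$. Taking $\eta=c\rho^{d+3}$ concludes the proof. □

### 4.2 The Maximum Distribution

After $n$ rounds, let $\hat x$ maximize $\mu_n$, and let $\hat H$ be minus the Hessian of $\mu_n$ at $\hat x$ along its face. Let $\mathcal N$ be the ball of radius $n^{-1/20}$ around $\hat x$ in that face. When $\hat H\succ0$, we use the coordinates $u(x)=\hat H^{1/2}\Pi(x-\hat x)$ and define
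$$u^*=u(x^*),\quad g=\nabla_uf(\hat x),\quad G_n=\mathrm{Cov}_n(g),\quad\Theta=\sup_{\mathcal N}\|\nabla_u^2f+I\|.$$
Under the posterior, $g$ is a centered Gaussian. If $x^*\in\mathcal N$ is interior to the face, integrating the Hessian from $\hat x$ to $x^*$ gives
$$|u^*-g|\le\Theta|u^*|.\tag{4}$$
The next lemma shows that every reasonable policy learns the curvature. By (4), its maximum distribution is then nearly Gaussian.

**Lemma 2.** *Suppose $R_n(\mathfrak U)\le n^{3/4}$. With probability $1-O(n^{-c})$, the history is* good*, meaning that:*

1. *$\hat H\succ0$, $\mathcal N$ is interior to the face of $\hat x$, and $\mathbb P_n(x^*\notin\mathcal N)\le n^{-c}$;*
2. *$\mathbb E_n\Theta^2\le C/\log n$, and $\mathbb P_n(\Theta>\delta)=O(n^{-c(\delta)})$ for every $\delta>0$.*

*The constants do not depend on the policy.*

*Proof.* Put $r=n^{-1/20}$ and $\eta=n^{-\alpha/100}$, so that $r\le r^\alpha=\eta^5$. Since $\hat x$ minimizes $\mathbb E_n\Delta$, we have $\mathbb E\Delta(\hat x)\le n^{-1/4}$. Let $\mathcal E$ be the event that $f$ is $\eta$-regular and $|x^*-\hat x|\le r$. By Lemma 1 and Markov's inequality, with probability $1-O(n^{-c})$,
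$$\mathbb P_n(\mathcal E^c)\le n^{-c},\qquad\mathbb E_n\Delta(\hat x)\le n^{-1/5},\qquad\mathbb E_n\|f\|^2\le\eta^{-2}.$$
Fix such a history, with $n$ large.

Since $r\ll\eta$, all functions in $\mathcal E$ have the same face $F$. Their inward derivatives at $\hat x$ in the fixed coordinates are negative, and their Hessians satisfy $-\nabla_F^2f(\hat x)\succeq\eta I$. The mean of a Gaussian is its median, so $\mu_n$ has both properties. Therefore $F$ is the face of $\hat x$, and $\hat H\succeq\eta I$. This proves the first claim.

Let $e$ be a unit vector along $F$. Under the posterior, $W=\partial_e^2f(\hat x)$ is Gaussian with mean $-b\le-\eta$ and some variance $s^2$. We have
$$f(\hat x+re)+f(\hat x-re)-2f(\hat x)\le2\Delta(\hat x),$$
and therefore $\mathbb E_nW_+\le2n^{-1/5}r^{-2}+Cr^\alpha/\eta\le C\eta^3b$. It follows that $\mathbb P_n(W\ge b)\le C\eta^3$, which forces $s\le Cb/\sqrt{\log n}$.

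By polarization, the entries of $\nabla_u^2f(\hat x)+I$ are centered Gaussians of variance $O(1/\log n)$. Over $\mathcal N$ this matrix varies by at most $Cr^\alpha\|f\|/\eta$, whose posterior $L^2$ norm is $O(\eta^3)$. The second claim follows. □

### 4.3 Lower Bound

**Theorem 1.** *Under Assumption 1, $\liminf_{T\to\infty}R_T^*/\sqrt{\lambda T}\ge\mathbb EJ$.*

*Proof.* We may restrict attention to policies with $R_T\le T^{3/4}$. Fix a small $\delta>0$, and choose $\eta$ so that $f$ is $\eta$-regular with probability at least $1-\delta^2$. There is a window $\chi$ such that, if $f$ is $\eta$-regular and $\hat x$ is close enough to $x^*$,
$$\Delta(x)\ge\tfrac{1-\delta}2\,\chi(x-\hat x)^2\,|H^{1/2}\Pi(x-x^*)|^2\quad\text{for all }x\in\mathcal D.\tag{5}$$
Near $x^*$ this follows from (3). Elsewhere $\Delta$ is bounded below, and $\chi$ can be made small.

Apply Lemma 2 with $n=T$, and put $\omega_t=\chi(x_t-\hat x)^2$ and $u_t=u(x_t)$. Regularity gives $\sum_t|x_t-\hat x|^2=o_P(T)$. Thus, with probability at least $1-\delta-o(1)$, the history is good, $\sum_t\omega_t\ge(1-\delta)T$, and $f$ is $\eta$-regular with posterior probability at least $1-\delta$. Fix such a history, and let $j$ be the dimension of the face of $\hat x$.

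Let $Q=\sum_t\omega_t|u_t-g|^2$. By (4) and (5), with posterior probability at least $1-2\delta$,
$$\sum_t\Delta(x_t)\ge\tfrac{1-C\delta}2\,Q-C\delta|g|^2\sum_t\omega_t,$$
where $C$ is absolute. Gaussian moments give $\mathbb E_TQ^2\le3(\mathbb E_TQ)^2$. By Cauchy–Schwarz,
$$\mathbb E_T\sum_t\Delta(x_t)\ge\tfrac{1-C\sqrt\delta}2\Big(\sum_t\omega_t|u_t|^2+T\operatorname{tr}G_T\Big).\tag{6}$$

Apply (2) to the components of $\varphi(x)=\chi(x-\hat x)u(x)$, whose RKHS norms are bounded independently of $T$. Then $\mathrm{Cov}_T(g,U_\varphi)=I$, so $G_T\succeq P^{-1}$ for $P=\mathrm{Cov}_T(U_\varphi)$. Moreover $\operatorname{tr}P=\sum_t\omega_t|u_t|^2+O(1)$. The bracket in (6) is therefore at least
$$\operatorname{tr}P+T\operatorname{tr}P^{-1}-O(1)\ge2j\sqrt T-O(1).$$
Since $j=J$ with probability $1-o(1)$, it remains to average over histories and let $\delta\to0$. □

## 5 SAMPLING FROM THE MAXIMUM DISTRIBUTION

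Throughout this section the policy is TS. A tilde marks the quantities computed from $\tilde f$ instead of $f$.

### 5.1 Rare Rounds

**Lemma 3.** *$\mathbb E\sum_{t\le T}\big(\sigma_{t-1}^2(x_t)+\Delta(x_t)^2\big)\le L_T$.*

*Proof.* Write $\ell=\log T$ and $\sigma=\sigma_{t-1}$. A union bound on a grid of mesh $T^{-2}$ shows that, with probability $1-O(T^{-4})$, we have $|f-\tilde f|\le C\sqrt\ell\,\sigma+1/T$ on all of $\mathcal D$. Since $\tilde f(x_t)\ge\tilde f(x^*)$, on this event
$$\Delta(x_t)\le C\sqrt\ell\,(\sigma(x^*)+\sigma(x_t))+2/T.$$
Given the past, $x^*$ and $x_t$ are exchangeable. It thus suffices to bound the expected sum of $\sigma^2(x_t)$ over the rounds with $\sigma(x^*)\le\sigma(x_t)$.

Rounds with $\sigma(x_t)\le2T^{-1/2}$ contribute $O(1)$. For each of the $O(\ell)$ dyadic values $\varepsilon\ge T^{-1/2}$, we count the rounds with $\sigma(x_t)\in(\varepsilon,2\varepsilon]$ and $\Delta(x_t)\le C\sqrt\ell\,\varepsilon$. Partition $\mathcal D$ into cubes of side about $c_0\sqrt\varepsilon$.

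On one cube, the feature vectors $k(\cdot-x)$ lie within $Cc_0^2\varepsilon$ of a subspace of dimension $d+1$. The information gain of $N$ points of the cube is therefore at most $C\ell+Cc_0^4\varepsilon^2N$. Up to a constant, the information gain dominates the sum of the successive posterior variances [15, Lemmas 5.3 and 5.4]. For small $c_0$, each cube thus receives $O(\ell/\varepsilon^2)$ pulls with $\sigma(x_t)>\varepsilon$.

Suppose that the cube with center $z$ contains a point of gap at most $C\sqrt\ell\,\varepsilon$. Then every maximizer of $f+\ell^{-1/2}k(\cdot-z)$ lies within $C\sqrt{\ell\varepsilon}$ of $z$. The Cameron–Martin log-density of this shift is Gaussian, with mean and variance $O(1/\ell)$ under the shifted law. So the event has probability at most $C\,\mathbb P(|x^*-z|\le C\sqrt{\ell\varepsilon})+T^{-d}$. Summing over $z$, the expected number of such cubes is $O(\ell^{d/2})$. Each $\varepsilon$ therefore contributes $O(\ell^{1+d/2})$. □

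In particular, Lemma 2 applies to TS at all large times.

### 5.2 Uncertainty Reduction at the Maximizer

Following the idea of [11], we track how much each pull reduces the uncertainty at the maximizer. The relevant uncertainty turns out to be that of the gradient.

**Lemma 4.** *For every $\delta>0$, with probability $1-O(T^{-c(\delta)})$, the history after $T$ rounds is good and $\operatorname{tr}G_T\le(1+\delta)J/\sqrt{2T}$.*

*Proof.* The case $J=0$ follows from Lemma 2, so let $J\ge1$. Condition on $f$ and on the first $t$ rounds. Let $Z$ be a fresh centered process with the posterior covariance, and let $p_t$ be the trace of the covariance of $H^{-1/2}\nabla_FZ(x^*)$. The variance update formula gives
$$p_t-p_{t+1}=\frac{|\mathrm{Cov}(H^{-1/2}\nabla_FZ(x^*),Z(x_{t+1}))|^2}{1+\sigma_t^2(x_{t+1})}.$$
Let $V_t$ be the numerator divided by $p_t^3$. By convexity,
$$p_{t+1}^{-2}-p_t^{-2}\ge2V_t/(1+\sigma_t^2(x_{t+1})).\tag{7}$$

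Put $q=\operatorname{tr}G_t$. Call $t$ *typical* if the history is good, $x^*\in\mathcal N$, $\Theta\le\delta$, and $|g|^2\le\delta^2q\log t$. This fails with probability $O(t^{-c(\delta)})$. For typical $t$, Lemma 2 gives, in the coordinates $u$ on $\mathcal N$,
$$\|\nabla Z(u)-\nabla Z(0)\|_{L^2}\le C|u|/\sqrt{\log t}.\tag{8}$$
At $u^*$ the right side is $O(\delta\sqrt q)$. The singular values of $H^{-1/2}\hat H^{1/2}$ are $1+O(\delta)$, so $p_t=(1+O(\delta))q$.

Let $K=\delta^{-1/4}$. Outside an event of conditional probability $Ce^{-cK^2}+o(1)$, the new sample satisfies $x_{t+1}\in\mathcal N$, $\tilde\Theta\le\delta$ and $|\tilde g|\le K\sqrt q$. By (4) and (8), for large $t$,
$$\mathrm{Cov}(\nabla Z(u^*),Z(x_{t+1}))=\mathrm{Cov}(\nabla Z(u^*),Z(0))+G_t\tilde g+O(\delta Kq^{3/2}).$$
The first term on the right does not depend on the sample. The second is a centered Gaussian with mean square $\operatorname{tr}G_t^3\ge q^3/J^2$. By Anderson's inequality, a deterministic shift can only increase its norm stochastically. Hence, for large typical $t$,
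$$\mathbb E[\min(V_t,K^2)\mid f,\text{past}]\ge J^{-2}-\delta',$$
where $\delta'\to0$ as $\delta\to0$.

By Markov's inequality, all but $\delta T$ times are typical, with probability $1-O(T^{-c(\delta)})$. Only $O(\log T)$ rounds have $\sigma_t^2(x_{t+1})>\delta$, by the count per cube in Lemma 3. Summing (7) and applying Azuma's inequality to the truncated variables yields $p_T^{-2}\ge(1-\delta'')\,2T/J^2$, with $\delta''\to0$ as $\delta\to0$. Finally, $\operatorname{tr}G_T=(1+O(\delta))p_T$ when $T$ is typical. Renaming $\delta$ concludes the proof. □

Call round $t+1$ *ordinary* if the history is good, $\operatorname{tr}G_t\le d/\sqrt t$, both $x^*$ and $x_{t+1}$ lie in $\mathcal N$, and $\Theta,\tilde\Theta\le1/2$. This fails with probability $O(t^{-c})$, and it does not involve $\epsilon_{t+1}$. Lemma 3 and Cauchy–Schwarz give
$$\mathbb E\sum_{t\le T\text{ not ordinary}}\Delta(x_t)=O(T^{1/2-c}).\tag{9}$$
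Define $X_t=H^{1/2}\Pi(x_t-x^*)$ in ordinary rounds, and $X_t=0$ otherwise. In an ordinary round, (4) bounds $|X_{t+1}|^2$ and $\Delta(x_{t+1})$ by $C(|g|^2+|\tilde g|^2)$. Consequently,
$$t^{1/4}X_t\ \text{ and }\ \sqrt t\,\Delta(x_t)\mathbf 1\{t\text{ ordinary}\}\ \text{ are bounded in every }L^p,\ p<\infty.\tag{10}$$
Moreover, $\Delta(x_{t+1})=\frac12|\tilde g-g|^2+o_P(t^{-1/2})$. By uniform integrability,
$$R_T(\mathrm{TS})=\sum_{t<T}\mathbb E\big[\operatorname{tr}G_t;\ \text{good},\ \operatorname{tr}G_t\le d/\sqrt t\,\big]+o(\sqrt T).\tag{11}$$

### 5.3 The Diffusion Limit

Fix $j\ge1$. Consider the states $(a,B,v,z)$, with $a,v\in\mathbb R^j$, $z\in\mathbb R$ and $B$ symmetric, for which $S:=B-aa^\top\succ0$. Put $m=S^{-1}(v-az)$. For independent Brownian motions $W_0$ in $\mathbb R$ and $W$ in $\mathbb R^j$, consider
$$\begin{aligned}da&=(m-\tfrac34a)\,d\tau,&dB&=(mm^\top+S^{-1}-\tfrac12B)\,d\tau,\\dz&=-\tfrac12z\,d\tau+dW_0,&dv&=-\tfrac14v\,d\tau+m\,dW_0+S^{-1/2}dW.\end{aligned}\tag{12}$$

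**Lemma 5.** *All solutions of (12) that are defined for every $\tau\in\mathbb R$ and have tight marginals share one marginal law $\pi_j$, which does not depend on $\tau$.*

*Proof.* We use two classical facts on a diffusion with smooth coefficients, killed on leaving an open set. Under Hörmander's bracket condition, it has a smooth transition density [6]. It also stays near any smoothly controlled trajectory with positive probability [16].

The noise fields span the $(v,z)$ directions. Modulo these, one bracket of a $v$ direction with the drift gives $(w,\,wm^\top+mw^\top)$ in the $(a,B)$ coordinates, for arbitrary $w$. A second bracket gives $(0,\,ww'^\top+w'w^\top)$. So Hörmander's condition holds.

A control can bring $(v,z)$ to zero in a short time and keep it there. Then $\dot a=-\frac34a$ and $\dot S=S^{-1}-\frac12S+aa^\top$. The state converges to $(0,\sqrt2I,0,0)$, uniformly over compact sets of initial states. Consequently, for each compact set $\mathcal K$, there is a time $\tau_{\mathcal K}$ at which the transition laws from all points of $\mathcal K$ dominate a common measure of mass $\rho>0$.

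Take two solutions, and choose $\mathcal K$ of mass at least $1-\delta$ under all their marginals. If their total variation distance is $\beta$ at some time, the positive and negative parts of their difference each give mass at least $\beta-\delta$ to $\mathcal K$. After time $\tau_{\mathcal K}$, the distance is at most $\beta-\rho(\beta-\delta)$. Iterating from the far past shows that it never exceeds $\delta$, and $\delta$ is arbitrary. Time shifts of a solution are solutions, so the common law is constant. □

**Definition 2** (Sampling Constants). *$\kappa_0=0$, and $\kappa_j=2\,\mathbb E_{\pi_j}\operatorname{tr}S^{-1}$ for $j\ge1$.*

The proof below, applied with $d=j$, also shows that $\pi_j$ exists.

**Theorem 2.** *Under Assumption 1,*
$$\lim_{T\to\infty}\frac{R_T(\mathrm{TS})}{\sqrt{\lambda T}}=\mathbb E\kappa_J,\qquad\text{and}\qquad\sqrt{3/2}\;j\le\kappa_j\le\sqrt2\,j.$$

*Proof.* Condition on $J=j\ge1$. With sums over $s\le t$, define
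$$a_t=t^{-3/4}\sum X_s,\quad B_t=t^{-1/2}\sum X_sX_s^\top,\quad v_t=t^{-1/4}\sum X_s\epsilon_s,\quad z_t=t^{-1/2}\sum\epsilon_s.$$
These are tight by (10). Define $S_t$ and $m_t$ from them as above, and let $\bar X=t^{-1}\sum X_s$.

Derivatives along $F$ are now taken in the coordinates $H^{1/2}\Pi(x-x^*)$. Since $\hat H\to H$ in probability, they agree asymptotically with derivatives in $u$.

*Step 1: reduction to linear regression.* Fix a window $\chi$, and let
$$\varphi(x)=\chi(x-x^*)\big(H^{1/2}\Pi(x-x^*)-\bar X\big).$$
Let $Z$ be either $f-\mu_t$ or a fresh centered posterior process. We claim that
$$\sum\varphi(x_s)Z(x_s)=\sqrt t\,S_t\nabla Z(x^*)+o_P(t^{1/4}).\tag{13}$$
In both cases, Lemmas 2–4 give
$$\sum Z(x_s)^2=O_P(L_t),\qquad\sup_{\mathcal N}\|\nabla^2Z\|=o_P(1),\qquad\nabla Z(x^*)=O_P(t^{-1/4}).$$
Almost surely, $f$ is $\eta$-regular for some $\eta>0$. Thus (9) and Lemma 3 imply
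$$\sum|\varphi(x_s)-(X_s-\bar X)|^2=O_P(t^{1/2-c}).$$
By Cauchy–Schwarz, we may replace $\varphi(x_s)$ by $X_s-\bar X$ in (13). It remains to bound $\sum(X_s-\bar X)\rho_s$, where $\rho_s=Z(x_s)-Z(x^*)-\nabla Z(x^*)^\top X_s$.

By (10), all ordinary arms with $s\ge\sqrt t$ lie in $\mathcal N$ with probability $1-o(1)$. For them $|\rho_s|\le o_P(1)|X_s|^2$, uniformly in $s$. They contribute $o_P(t^{1/4})$, because $\sum|X_s-\bar X||X_s|^2=O_P(t^{1/4})$.

Averaging the definition of $\rho_s$ over the same rounds gives $tZ(x^*)^2=O_P(L_t)$. Hence $\sum_{s\le t}\rho_s^2=O_P(L_t)$. Over the remaining rounds, $\sum|X_s-\bar X|^2=O_P(t^{1/2-c})$. Cauchy–Schwarz now proves (13).

*Step 2: the law of the next arm.* Take $Z$ fresh. The error in (13) is then conditionally a centered Gaussian, so its conditional standard deviation is $o_P(t^{1/4})$. Differentiate the first identity of (2) at $x^*$. Since $\nabla\varphi(x^*)=I$ and $\|\varphi\|_k=O_P(1)$, we get $I=\sqrt t\,G_tS_t+o_P(1)$. Therefore $S_t^{-1}$ is tight, and
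$$\sqrt t\,G_t=S_t^{-1}+o_P(1).\tag{14}$$

Next take $Z=f-\mu_t$ and use (1). Its right side is $O_P(1)$. Indeed, $\varphi$ is a combination, with tight coefficients, of translates of $\chi(h)$ and $h_i\chi(h)$. Pairing $f$ with these translates gives smooth Gaussian fields, whose suprema over $\mathcal D$ are integrable.

Furthermore, $\sum\varphi(x_s)\epsilon_s=t^{1/4}(v_t-a_tz_t)+o_P(t^{1/4})$. To see this, note that the error equals
$$\sum\big(\chi(x_s-x^*)H^{1/2}\Pi(x_s-x^*)-X_s\big)\epsilon_s-\bar X\sum\big(\chi(x_s-x^*)-1\big)\epsilon_s.$$
Given $f$, both sums are martingales, with quadratic variation $O_P(t^{1/2-c})$.

Since $\nabla Z(x^*)=g+o_P(t^{-1/4})$, equations (1) and (13) yield
$$t^{1/4}g=-m_t+o_P(1).\tag{15}$$
By (4), $X_{t+1}=\tilde g-g+o_P(t^{-1/4})$. Thus
$$t^{1/4}X_{t+1}=m_t+S_t^{-1/2}\xi_t+o_P(1),\tag{16}$$
where $\xi_t$ is standard normal and independent of $f$ and of the past.

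*Step 3: convergence.* Consider $(a_t,B_t,v_t,z_t)$ at $t=\lfloor Te^\tau\rfloor$, as a process in $\tau$. By (10), Burkholder's inequality and Kolmogorov's criterion, these processes are tight on compact intervals, with continuous limits. The scatter matrix $\sqrt t\,S_t$ is nondecreasing in $t$, so by (14) every limit stays in $\{S\succ0\}$.

Stop the process when it leaves a compact subset of this region. By (10) and (16), the first two conditional moments of $t^{1/4}X_{t+1}$ are $m_t$ and $m_tm_t^\top+S_t^{-1}$, up to errors that vanish in $L^1$. The accumulated drifts and covariances therefore converge to those of (12), and (10) gives the Lindeberg condition. Every subsequential limit thus solves the martingale problem of (12) on $\mathbb R$ [4, Section 7.4]. Its marginals are tight, because the original variables and $S_t^{-1}$ are tight as $t\to\infty$.

By Lemma 5, $(a_t,B_t,v_t,z_t)$ converges in law to $\pi_j$. Equations (11) and (14), with $\sum_{t<T}t^{-1/2}\sim2\sqrt T$, give the stated limit.

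*Step 4: bounds on $\kappa_j$.* Let $p=\mathbb E_{\pi_j}\operatorname{tr}S^{-1}$. Lemma 4 and (14) give $p\le j/\sqrt2$.

Up to $o_P(1)$, both $S_t^{-1}$ and $m_t-a_t$ are functions of the history. For the first, use (14). The second equals $t^{1/4}\hat H^{1/2}\Pi(\hat x-t^{-1}\sum x_s)+o_P(1)$, by (4), (9) and (15). The history also determines $J$ with probability $1-o(1)$. Since $g$ is a centered Gaussian given the history, (15) shows that, under $\pi_j$, the law of $m$ given $(S,m-a)$ is centered Gaussian with covariance $S^{-1}$.

In the stationary solution, $a$ and $B$ are exponentially weighted integrals of past values of $m$ and of $mm^\top+S^{-1}$. Hence $|a|^2$ and $B$ are integrable, and $\mathbb E|m|^2=\mathbb E\,m^\top a=p$. Stationarity in the first line of (12) gives
$$\mathbb E|a|^2=\tfrac43p,\qquad\mathbb E\operatorname{tr}B=4p,\qquad\text{so}\qquad\mathbb E\operatorname{tr}S=\tfrac83p.$$
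By Cauchy–Schwarz, $j^2\le\mathbb E\operatorname{tr}S\cdot\mathbb E\operatorname{tr}S^{-1}=\frac83p^2$. Therefore $\kappa_j=2p\ge\sqrt{3/2}\,j$. □

## 6 THE SPC ALGORITHM

The proof of Theorem 1 indicates how to attain the bound. One should buy the right amount of information on the gradient early, and then stop exploring. Algorithm 1 does so.

**Algorithm 1** Sample, Probe, Commit (SPC)

*Input:* the prior, $\lambda$, and a large horizon $T$. Set $n=\lceil T/\log\log T\rceil$, $r=T^{-1/4}\log T$, and $N=\lceil\sqrt{\lambda T}/(2r^2)\rceil$.

1. *Sample.* Run TS for $n$ rounds. Compute $\hat x$, $\hat H$ and the coordinates $u$ on the face of $\hat x$.
2. *Test.* Check that $\hat H\succeq I/\log T$ and that the ellipsoid $\{|u|\le r\}$ lies in the face. If not, run TS until round $T$ and stop.
3. *Probe.* For each free coordinate $i$, pull each of the arms $u=\pm re_i$ exactly $N$ times. Let $\hat g_i$ be the average at $+re_i$ minus the average at $-re_i$, divided by $2r$.
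4. *Commit.* In all remaining rounds, pull the projection of $\hat g$ on $\{|u|\le r\}$.

**Theorem 3.** *Under Assumption 1, both $R_T(\mathrm{SPC})$ and $R_T^*$ equal $(\mathbb EJ+o(1))\sqrt{\lambda T}$. Consequently,*
$$\lim_{T\to\infty}\frac{R_T(\mathrm{TS})}{R_T^*}=\frac{\mathbb E\kappa_J}{\mathbb EJ}\in\big[\sqrt{3/2},\sqrt2\,\big].$$

*Proof.* By Theorems 1 and 2, it suffices to bound $R_T(\mathrm{SPC})$ from above. The first phase costs $O(\sqrt n)=o(\sqrt T)$. The test fails with probability $o(1)$, by Lemmas 1 and 2. In that case SPC coincides with TS, so (9) and (10) bound the contribution by $o(\sqrt T)$.

Suppose the test passes. The variable $\Delta(\hat x)-\Delta(x_s)$ is Gaussian under $\mathbb P_n$, with $L^1$ norm at most $2\mathbb E_n\Delta(x_s)$. Hence $\mathbb E\Delta(\hat x)^2\le C\,\mathbb E\Delta(x_s)^2$ for each $s\le n$, and Lemma 3 gives $\mathbb E\Delta(\hat x)^2\le L_T/T$. For $x$ in the ellipsoid,
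$$\Delta(x)\le\Delta(x)+\Delta(2\hat x-x)\le2\Delta(\hat x)+C\|f\|r^2\log T.$$
The right side has $L^2$ norm at most $L_T/\sqrt T$. Any event of probability $O(T^{-c})$ thus contributes $o(\sqrt T)$ to the last two phases.

Fix a small $\delta>0$. By Lemmas 2 and 4, we may restrict all expectations to the event that the history is good, $\operatorname{tr}G_n\le C/\sqrt n$, $x^*\in\mathcal N$, $\Theta\le\delta$, and $|u^*|\le r$. On this event, every arm $u$ of the ellipsoid has gap at most $\frac{1+\delta}2|u-u^*|^2$. By (4) and Lemma 2,
$$\mathbb E|u^*|^2=O(n^{-1/2})=o(r^2),\qquad\mathbb E|u^*-g|^2=O((n\log n)^{-1/2})=o(T^{-1/2}).$$

The $2JN$ probes therefore cost at most $\frac{1+\delta}2\,\mathbb EJ\sqrt{\lambda T}+o(\sqrt T)$.

The noise in $\hat g_i$ has variance $\lambda/(2Nr^2)\le\sqrt{\lambda/T}$. The bias of the central difference is at most $C\|f\|(r\sqrt{\log T})^{2+\alpha}/r$, which is $o(T^{-1/4})$ in $L^2$. The projection does not increase the distance to $u^*$. So the last phase also costs at most $\frac{1+\delta}2\,\mathbb EJ\sqrt{\lambda T}+o(\sqrt T)$. Letting $\delta\to0$ concludes the proof. □

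Since the total matches Theorem 1, the two bounds are both tight. Asymptotically, half of the regret of SPC is paid in $O(T/\log^2T)$ early rounds. The arms pulled in these rounds lie at distance $r$ from $\hat x$ in the coordinates $u$, whereas the maximum distribution has width $O_P(n^{-1/4})=o_P(r)$. They are pulled only for what they reveal about other arms.

## 7 CONCLUSIONS AND FUTURE WORKS

For smooth stationary priors on the cube, we found the leading constants of the optimal Bayesian regret and of the regret of TS. They confirm the intuition of [11] and limit its scope. Early pulls of informative but implausible arms, followed by commitment, do improve on sampling from the maximum distribution. No policy improves on it asymptotically by more than a factor $\sqrt2$.

The results give no convergence rate, and convergence may be slow, since our bound on the curvature error decays only like $1/\sqrt{\log T}$. They make no claim about DAGP-UCB itself. Open problems include the numerical values of $\kappa_j$, the best constant for policies that do not know the horizon, and the constants for Matérn kernels with $\nu\le2$.
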